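# AoII-Optimum Sampling of Semi-Markov and Markov-Modulated Information Sources Under Sampling Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sensor that reports a finite-valued source to a remote monitor under a budget on its average sampling rate. Service is memoryless, feedback is instantaneous, and obsolete packets are dropped. For a continuous-time Markov chain (CTMC) source, Cosandal, Akar and Ulukus showed that a threshold policy minimizes the average age of incorrect information (AoII). We prove that the threshold structure does not need a Markov source. The source and the service rate may be driven by an observed stationary ergodic Markov renewal process on a general state space, under mild regularity conditions. The penalty may be any strictly increasing function of the AoII that is integrable against the slowest service time. This covers every finite irreducible semi-Markov source with finite mean holding times. An optimum among all causal policies exists and, after a finite start-up period, it compares the AoII with thresholds that depend on the current state, the estimate and the elapsed holding time. When the driving process is a finite CTMC and the penalty is unbounded, a deterministic policy with constant start and preemption thresholds is optimum. Finally, we give three-state semi-Markov sources on which the constant thresholds of the CTMC theory lose an arbitrarily large factor, even with an arbitrarily larger budget.

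## I. Introduction

We consider a monitor that tracks a piecewise constant process with $N$ values by holding the last sample it has received. Tracking quality is measured by the age of incorrect information (AoII) of Maatouk et al. [3], which is the time elapsed since the source and the estimate last agreed. A mismatch can end with a delivery or with the return of the source to the estimated value. The value of a transmission therefore depends on what the source will do next, and a delivery can even be harmful. For a Markov source, the current value is all that matters for this forecast. Once holding times are not exponential, this is no longer true.

Existing structural results concern Markov sources. In discrete time, threshold policies are obtained for special chains in [3], [4], and preemption under random delay is studied in [5]. Reference [6] establishes a switching structure for nonlinear costs of consecutive errors. For general discrete-time chains, [7] optimizes estimate-dependent thresholds under phase-type delays, and [8] constructs multi-threshold policies for hybrid ARQ while leaving their optimality open. AoII-based scheduling for a slotted semi-Markov source is considered in [9].

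The closest work is [1] and its extended version [2]. The main result of [1], its Lemma 1, treats a finite CTMC source, exponential service and a linear penalty. It states that the sensor should transmit once the AoII exceeds a constant $\tau_{ij}$, where $i$ is the source value and $j$ is the estimate. The accompanying argument also concludes that a packet should not be preempted while the source stays put. We are not aware of a threshold theorem for this problem with general holding times.

In this paper we keep the estimator, the feedback and the packet-dropping rule of [1], and replace the CTMC by a Markov renewal process. Within one holding time the sensor may now start and stop many times, so its action is a whole on–off schedule. We show by an exchange argument that optimum schedules are ordered by the AoII.

Several ingredients come from earlier work. Switching costs are known to produce hysteresis through submodularity in queueing control [10], [11]. We treat the constraint with occupation measures, as in [12]. We pass from nearly optimal dual functions to a monotone set carrying the optimum measure, as is done in optimal transport [13].

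The paper makes three contributions.

1. Under assumptions (A1)–(A3) below, we prove that an optimum policy exists and has threshold form after a finite start-up period (Theorem 1). Holding times may be deterministic or heavy-tailed, and the service rate and the penalty may depend on the state.
2. When the source and the channel are functions of an observed finite CTMC and the penalty is unbounded, we show that two constant thresholds per state and estimate suffice, without randomization or start-up (Theorem 2). Lemma 1 of [1] is a special case, and our proof does not use it.
3. We show that the policies of [1], [2] can be arbitrarily far from optimum for semi-Markov sources (Theorem 3), and that preempting a packet which is still correct can be necessary (Proposition 1).

## II. System Model

The system is driven by a Markov renewal process $(Y_n,H_n)_{n\ge0}$, where $Y_n$ takes values in a standard Borel space $\mathcal Y$. Given the past and $Y_n=y$, the pair $(H_n,Y_{n+1})$ has law $Q(y;du,dy')$ on $(0,\infty)\times\mathcal Y$. Let $t_n=H_0+\dots+H_{n-1}$. On the $n$th *sojourn* $[t_n,t_{n+1})$ we write $Y(t)=Y_n$, and $S(t)=t-t_n$ is the elapsed holding time. The source is $X(t)=\ell(Y(t))$ for a Borel map $\ell:\mathcal Y\to\mathcal N=\{1,\dots,N\}$, with $N\ge2$.

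The sensor observes $Y(t)$, its transition epochs, and the estimate $\hat X(t)$. The estimate is the last delivered value, with $\hat X(0)=X(0)$. At any time the sensor may sample $X(t)$ and start transmitting it, or preempt the packet in service. A packet is dropped whenever $X(t)$ changes. A packet in service is delivered at rate $\mu(Y(t))$. Equivalently, *delivery opportunities* form a Poisson process with this intensity, and a packet is delivered at the first opportunity during its service. We set $Z(t)=1$ when a packet is in service and $Z(t)=0$ otherwise, and we define

$$\mathrm{AoII}(t)=t-\sup\{t'\le t: X(t')=\hat X(t')\}.$$

When $Y(t)=y$ and $\hat X(t)=j\ne\ell(y)$, penalty accrues at rate $f_{yj}(\mathrm{AoII}(t))\ge0$. No penalty accrues in sync. All data are Borel, and we assume the following throughout.

- **(A1)** The sequence $(Y_n,H_n)$ is stationary and ergodic, $\bar H=\mathbb E[H_0]<\infty$, and $\mathbb P[\ell(Y_0)=i]>0$ for every $i\in\mathcal N$.
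- **(A2)** For every $y$, the measure $Q(y;du,\{y':\ell(y')=\ell(y)\})$ has a density in $u$. This is no restriction if every transition changes the source value.
- **(A3)** We have $\mu(y)\ge\mu_0>0$. Each $f_{yj}$ is strictly increasing, and all are bounded by one nondecreasing function $\bar f$ with $\int_0^\infty\bar f(u)e^{-\mu_0u}du<\infty$.

For later use, let $\Phi(\Delta)=\int_0^\infty\bar f(\Delta+u)e^{-\mu_0u}du$, so that $\Phi(\Delta)\le e^{\mu_0\Delta}\Phi(0)<\infty$.

A policy $\phi$ is any causal, possibly randomized rule that takes finitely many samples in bounded time intervals. Let $A(T)$ be the penalty and $C(T)$ the number of samples accumulated up to time $T$, and put

$$J^\phi=\mathbb E\Big[\limsup_{T\to\infty}\frac{A(T)}T\Big],\qquad R^\phi=\mathbb E\Big[\limsup_{T\to\infty}\frac{C(T)}T\Big].$$

For $f_{yj}(\Delta)=\Delta$, $J^\phi$ is the average AoII. Given a budget $b>0$, the problem is

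$$\min_\phi\ J^\phi\quad\text{subject to}\quad R^\phi\le b. \tag{1}$$

We formulate (1) as a decision process at the epochs $t_n$. Transmitting in sync, or replacing a packet by an identical one, only adds samples, so we exclude these actions. The state at $t_n$ is $x=(y,j,\Delta,z)$. Here $j$ is the estimate, $\Delta$ is the AoII, and $z=1$ if a packet is carried over from the previous sojourn. The sensor learns nothing until the sojourn ends or a delivery occurs. Its action is therefore a function $\zeta$, where $\zeta(s)$ is the value of $Z$ at elapsed time $s$ if neither event has occurred. We set $\zeta(0^-)=z$.

Let $\bar F_y(s)=\mathbb P[H_0>s\mid Y_0=y]$ and $h_y=\sup\{s:\bar F_y(s)>0\}$. A *schedule* is a right-continuous $\{0,1\}$-valued function on $[0,h_y)$ with finitely many switches on compact subsets. To obtain compactness, we admit as actions all measurable $\zeta:[0,\infty)\to[0,1]$, modulo null sets. With the weak-star topology they form a compact metrizable space $\mathcal Z$. We always use the representative $\zeta(s)=\limsup_k k\int_s^{s+1/k}\zeta$.

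Let $(H,Y')\sim Q(y;\cdot)$. If $j=\ell(y)$, there is no cost and the next state is $(Y',j,0,0)$. Otherwise, the delivery time is $D=\inf\{s:\mu(y)\int_0^s\zeta>\xi\}$, where $\xi\sim\mathrm{Exp}(1)$ is independent of $(H,Y')$. The next state is

- $(Y',\ell(y),0,0)$ if $D<H$;
- $(Y',j,0,0)$ if $D\ge H$ and $\ell(Y')=j$;
- $(Y',j,\Delta+H,z')$ otherwise, where $z'=1$ with probability $\zeta(H)\mathbb 1\{\ell(Y')=\ell(y)\}$.

The *age cost* of the sojourn is $A=\int_0^{H\wedge D}f_{yj}(\Delta+u)\,du$. Its *sampling cost* $C$ is the number of $s\in[0,H\wedge D)$ with $\zeta(s^-)=0$ and $\zeta(s)=1$. We set $C=\infty$ unless $\zeta$ is $\{0,1\}$-valued with finitely many switches on that interval. The means of these costs are $a(x,\zeta)$ and $c(x,\zeta)$, and $Pg(x,\zeta)$ denotes the mean of $g$ at the next state. Since $\mathbb P[H\wedge D>s]>0$ for $s<h_y$, any out-of-sync action with $c(x,\zeta)<\infty$ is a schedule.

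The main result is the following.

**Theorem 1.** *Assume (A1)–(A3). For every $b>0$, problem (1) has an optimum policy with finite cost, and there are functions $0\le\tau^1_{yj}(s)\le\tau^0_{yj}(s)\le\infty$, such that the following hold after an almost surely finite start-up period.*

*(i) Let $Y(t)=y$, $S(t)=s$ and $\hat X(t)=j\ne X(t)$. Let $w=1$ if a packet carrying the value $X(t)$ was in service just before $t$, and $w=0$ otherwise. Then*

$$Z(t)=\begin{cases}1,&\mathrm{AoII}(t)>\tau^w_{yj}(s),\\ 0,&\mathrm{AoII}(t)<\tau^w_{yj}(s).\end{cases} \tag{2}$$

*(ii) The schedule of each sojourn is drawn from a law that depends only on its initial state $(y,j,\Delta,z)$. For each $(y,j,z)$, the schedule is deterministic for all but countably many $\Delta$.*

*(iii) If every transition changes the source value, as for a semi-Markov source, one can take $\tau^0=\tau^1$.*

Thus $\tau^0$ governs the start of a transmission and $\tau^1$ governs its preemption. The proof uses finite-horizon problems with a price $\lambda>0$ per sample. Put $V^\lambda_0=0$ and

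$$V^\lambda_{n+1}(x)=\min_{\zeta\in\mathcal Z}\,(a+\lambda c+PV_n^\lambda)(x,\zeta),\qquad G_n^\lambda=a+\lambda c+PV^\lambda_n-V^\lambda_{n+1}\ge0. \tag{3}$$

Appendix A shows that $V_n^\lambda$ is well defined, finite and Borel. Given sequences $\lambda_k>0$ and $n_k$, let

$$\Gamma=\big\{(x,\zeta):\ x\text{ is out of sync},\ c(x,\zeta)<\infty,\ G^{\lambda_k}_{n_k}(x,\zeta)\to0\big\}. \tag{4}$$

The next two lemmas are proved in Appendices A and B, respectively.

**Lemma 1.** *There is a stationary version $(x_n,\zeta_n)$ of the decision process, with $\zeta_n$ drawn from a Borel kernel $\pi(\cdot\mid x_n)$, such that some optimum policy for (1) has finite cost and coincides with this version after an almost surely finite time. Moreover, for some bounded sequence $\lambda_k>0$ and some sequence $n_k$, almost surely every out-of-sync pair $(x_n,\zeta_n)$ belongs to $\Gamma$.*

**Lemma 2.** *Let $(y,j,\Delta,z,\zeta)$ and $(y,j,\Delta',z',\zeta')$ belong to $\Gamma$, with $\Delta<\Delta'$. For every $s<h_y$,*

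$$\zeta(s^-)\le\zeta'(s^-)\quad\Longrightarrow\quad\zeta(s)\le\zeta'(s).$$

**Proof of Theorem 1:** Take the policy and the set $\Gamma$ of Lemma 1. With $\inf\emptyset=\infty$, define

$$\tau^w_{yj}(s)=\inf\{\Delta+s:\ (y,j,\Delta,z,\zeta)\in\Gamma,\ \zeta(s^-)\le w,\ \zeta(s)=1\}. \tag{5}$$

Clearly $\tau^1\le\tau^0$. Consider a point of $\Gamma$ and an $s<h_y$ with $\zeta(s^-)=w$. The AoII at elapsed time $s$ is $\Delta+s$. If $\Delta+s<\tau^w_{yj}(s)$, then $\zeta(s)=0$ by definition. If $\Delta+s>\tau^w_{yj}(s)$, some point admitted in (5) has a smaller initial age, and Lemma 2 gives $\zeta(s)=1$. This proves (i).

Now take two points of $\Gamma$ with the same $(y,j,z)$ and with $\Delta<\Delta'$. Then

$$\zeta\le\zeta'\quad\text{on }[0,h_y), \tag{6}$$

because the first $s$ with $\zeta(s)>\zeta'(s)$ would contradict Lemma 2.

Two different schedules differ at some rational $s<h_y$. By (6), for fixed $(y,j,z,s)$ there is at most one $\Delta$ for which $\Gamma$ contains schedules with both values at $s$. Hence $\Gamma$ contains at most one schedule for all but countably many $\Delta$. On the null set of out-of-sync states where $\pi$ is not concentrated on $\Gamma$, we let it choose $\zeta\equiv0$. This proves (ii).

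In case (iii), almost surely every sojourn starts with $z=0$. By (6), the rule (2) then holds with both thresholds replaced by $\inf\{\Delta+s:(y,j,\Delta,0,\zeta)\in\Gamma,\ \zeta(s)=1\}$. ∎

**Remark 1.** The choice $Y=X$ covers all finite irreducible semi-Markov sources with finite mean holding times, started from the stationary law of the jump chain. The holding time may be correlated with the next value. Letting $Y_n$ record the last few values covers sources with longer memory. The theorem holds for every representation of a source, and it is most informative for the smallest one. If $(Y,S,\hat X)$ already determines the AoII, for instance when $Y_n$ records the entire past, then (2) by itself is no restriction.

## III. Markov-Modulated System

In this section $Y$ is a finite CTMC. The source $\ell(Y)$ is in general not Markov, and $Y$ may also include the state of a fading channel. The threshold functions then reduce to finitely many numbers.

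**Theorem 2.** *Let $Y$ be a finite irreducible CTMC, assume (A1) and (A3), and let every $f_{yj}$ be unbounded. For every $b>0$ there are constants $0\le\tau^1_{yj}\le\tau^0_{yj}<\infty$ such that the following deterministic policy, used from time zero, is optimum for (1): out of sync, $Z(t)=1$ if and only if $\mathrm{AoII}(t)\ge\tau^w_{yj}$, with $y,j,w$ as in Theorem 1.*

Assumption (A2) is automatic here. We need the following properties, which are proved in Appendix C.

**Lemma 3.** *Under the assumptions of Theorem 2, let $(y,j,\Delta,z,\zeta)\in\Gamma$. Then*

*(a) $(y,j,\Delta+s,\zeta(s^-),\zeta(s+\cdot))\in\Gamma$ for every $s\ge0$;*

*(b) $\zeta$ is not eventually zero.*

*In addition, the stationary law of $\Delta_n$ in Lemma 1 has no atoms on $(0,\infty)$.*

**Proof of Theorem 2:** Let $\tau^w_{yj}$ be the value of (5) at $s=0$. By Lemma 3(a), we may apply the rule (2) at $s=0$ to every shift of a point of $\Gamma$. Hence all points of $\Gamma$ obey (2) with these constants.

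If $\tau^0_{yj}=\infty$, no point of $\Gamma$ with this $(y,j)$ ever takes a sample. By Lemma 3(b), every such point has $z=1$ and $\zeta\equiv1$. We may then reset both thresholds to zero without violating (2). So all thresholds can be taken finite.

If $\zeta(s)=1$, then $\Delta+s\ge\tau^1_{yj}$, and (2) keeps the channel busy for the rest of the schedule. An idle channel becomes busy exactly when the AoII is at least $\tau^0_{yj}$, by (2) and right-continuity. Thus $\zeta$ agrees with the stated policy, except possibly when $z=1$ and $\Delta=\tau^1_{yj}$. Since $z=1$ implies $\Delta>0$ almost surely, this exception has probability zero by Lemma 3. The stationary version of Lemma 1 therefore follows the stated policy.

It remains to remove the start-up period. Fix a state $y^\circ$. The thresholds are finite, so each visit to $y^\circ$ ends in sync with a probability bounded away from zero, whatever the past. The ends of such visits are regeneration epochs with finite mean spacing. By the renewal-reward theorem, both time averages converge almost surely to constants that do not depend on the initial state. They equal those of the stationary version. ∎

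**Remark 2.** With $Y=X$, a constant $\mu$ and $f_{yj}(\Delta)=\Delta$, no packet is carried over between sojourns, and only $\tau^0$ matters. Theorem 2 then gives Lemma 1 of [1].

## IV. Comparison with Constant Thresholds

We now take $Y=X$, a constant service rate and the linear penalty. A *constant-threshold policy*, as in [1], [2], transmits out of sync exactly when $\mathrm{AoII}(t)\ge\tau_{X(t)\hat X(t)}$, where $\tau_{ij}\in[0,\infty]$. We also allow it to redraw its thresholds, by any causal rule, whenever the system returns to sync. This includes mixtures and time sharing.

**Theorem 3.** *Let $\mu=1$. For every $K\ge1$ there are a three-state semi-Markov source and a budget $b$ such that the optimum of (1) is at most $1/4$, while every constant-threshold policy with $R\le Kb$ has $J\ge K$.*

**Proof:** Let $\epsilon=1/(216K)$, let $M\ge384K$ be large, and put $b=9/M$. The source stays in state 1 for a time $M$ and then moves to state 2. In states 2 and 3, the holding time is $1/8$ with probability $\epsilon$, and is $\epsilon$ otherwise. Independently of this time, the source then moves to state 1 with probability $\epsilon/M$, and otherwise to the other state of $\{2,3\}$.

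The mean holding time in states 2 and 3 lies in $[\epsilon,2\epsilon]$. A *cycle* consists of a stay in state 1 and the following excursion in $\{2,3\}$. Its mean length lies in $[2M,3M]$. An excursion shorter than $M/4$ has fewer than $M/(4\epsilon)$ sojourns, so it has probability at most $1/4$.

*Lower bound.* Call a cycle *rescued* if its excursion starts with estimate 1 and contains a delivery. In a cycle that is not rescued, the estimate is wrong throughout the stay in state 1 or throughout the excursion. If the excursion lasts at least $M/4$, such a cycle costs at least $M^2/32$.

Consider an excursion that starts with estimate 1, up to its first delivery. A constant-threshold policy takes at most two samples strictly inside a sojourn, namely when the AoII reaches $\tau_{21}$ and $\tau_{31}$. Each is delivered with conditional probability at most $1/8$. Every other sample is taken at the start of a sojourn. It is delivered with conditional probability at most the mean holding time, hence at most $2\epsilon$.

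Let $\nu(T)$ be the number of cycles completed by time $T$. By the strong law for bounded martingale differences, almost surely at most $\nu(T)/4+2\epsilon C(T)+o(T)$ of them are rescued. At least $3\nu(T)/4-o(T)$ have an excursion of length at least $M/4$. Hence

$$A(T)\ge\frac{M^2}{32}\Big(\frac{\nu(T)}2-2\epsilon C(T)\Big)-o(T).$$

Since $\lim\nu(T)/T\ge1/(3M)$, we get $J\ge M/192-\epsilon M^2R/16$. For $R\le Kb$ this gives $J\ge M/384\ge K$.

*Upper bound.* Use the following policy. If $\hat X=1$ and $X\ne1$, transmit when $S(t)\ge1/16$. If $X=1$ and $\hat X\ne1$, transmit at once. Otherwise stay idle.

A sample taken in state 2 or 3 is delivered with probability $1-e^{-1/16}\ge1/17$. The number of samples in a cycle is thus conditionally dominated by one plus a geometric variable with mean 17. This gives $R\le18/(2M)=b$.

There are three kinds of mismatch periods.

1. *The estimate is 1.* There is at most one such period per cycle. It lasts at most a geometric number, with mean at most 17, of independent blocks. A block is a run of short sojourns followed by a long one, and the length of the run has second moment at most 2.
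2. *The estimate is 2 or 3, and the period meets state 1.* There is at most one such period per cycle. Its total time in state 1 is dominated by an $\mathrm{Exp}(1)$ variable $\xi$. It never contains two consecutive sojourns in $\{2,3\}$, because one of them would end the mismatch. Its length is therefore at most $1/8+9\xi/8$.
3. *All other periods.* Each lasts one sojourn in $\{2,3\}$, so the AoII stays at most $1/8$.

The costs of the first two kinds are conditionally dominated by variables whose means are bounded independently of $M$ and $\epsilon$. The strong law gives $J\le1/8+O(1/M)$, which is at most $1/4$ for large $M$. ∎

The conclusion of [1] about preemption also depends on exponential holding times.

**Proposition 1.** *Let a binary source alternate with unit holding times, and let $\mu>0$ and $b\ge1$. No policy that preempts only at source changes is optimum.*

**Proof:** Every out-of-sync sojourn starts with zero AoII. If its packet is delivered, the next sojourn is out of sync. Otherwise exactly one in-sync sojourn comes first. The ratio of mean cost to mean time until the next out-of-sync sojourn is

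$$\psi(\zeta)=\frac{\int_0^1u\exp(-\mu\int_0^u\zeta)\,du}{1+\exp(-\mu\int_0^1\zeta)}.$$

A policy that preempts only at source changes uses schedules $\mathbb 1_{[1-t,1)}$ with $0\le t\le1$. By the strong law for bounded martingale differences, it has $J\ge\min_t\psi(\mathbb 1_{[1-t,1)})$. This minimum is attained by continuity.

Always using $\mathbb 1_{[0,t)}$ is feasible and gives $J=\psi_0(t):=\psi(\mathbb 1_{[0,t)})$. For $0<t<1$ we have $\psi_0(t)<\psi(\mathbb 1_{[1-t,1)})$, because the denominators agree and the numerator is smaller. For $t\in\{0,1\}$ the two schedules coincide.

The numerator of $\psi_0$ has derivative $-\mu e^{-\mu t}(1-t^2)/2$. Hence $\psi_0'(0)=-\mu/8<0<\psi_0'(1)$, and neither endpoint minimizes $\psi_0$. Therefore $\min_t\psi_0(t)<\min_t\psi(\mathbb 1_{[1-t,1)})$. ∎

## V. Conclusions

We proved that rate-constrained AoII minimization keeps its threshold structure when the source and the service rate are driven by an observed Markov renewal process satisfying (A1)–(A3). The thresholds must in general depend on the elapsed holding time, since constant thresholds can lose an unbounded factor. For a finite modulating CTMC and an unbounded penalty, two constants per state and estimate suffice. These results are structural, and we do not give an algorithm for the threshold functions. Memoryless service, instantaneous feedback and the dropping of obsolete packets are assumed throughout.

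## Appendix A: Occupation Measures and the Lagrangian Method

We use two standard facts. Let $\Omega$ be standard Borel and $\mathcal K$ compact metric. Call a Borel function $g:\Omega\times\mathcal K\to[0,\infty]$ *normal* if it is lower semicontinuous in its second argument. Write $\gamma(g)=\int g\,d\gamma$.

- **(F1)** (Compactness of Young measures [14].) Every sequence of probability measures on $\Omega\times\mathcal K$ with a common first marginal has a subsequence $\gamma_k$ and a limit $\gamma$, with that marginal, such that $\gamma(g)\le\liminf_k\gamma_k(g)$ for all normal $g$. In particular, $\gamma_k(g)\to\gamma(g)$ for every bounded Borel $g$ that is continuous in its second argument.
- **(F2)** (Measurable selection [15].) For normal $g$, the minimum over $\mathcal K$ is Borel and is attained by a Borel selector.

**Continuity.** Let $\zeta_k\to\zeta$ in $\mathcal Z$. Then $\int_0^s\zeta_k\to\int_0^s\zeta$ for all $s$, so the delivery times converge for all but countably many values of $\xi$.

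Suppose the sampling costs are at most $m$ along a subsequence, and fix $t<H\wedge D$. Eventually $\zeta_k$ has at most $2m+1$ switches on $[0,t]$. Extract a further subsequence along which the switching times converge. It follows that $\zeta$ is $\{0,1\}$-valued with at most $m$ upward switches on $[0,t)$. Thus both $A$ and $C$ are almost surely lower semicontinuous along the sequence. By Fatou's lemma, $a$, $c$ and the truncations $a^m=\mathbb E[A\wedge m]$ and $c^m=\mathbb E[C\wedge m]$ are normal.

For bounded Borel $g$, the function $Pg(x,\cdot)$ is continuous. Indeed, with $\rho(u)=\exp(-\mu(y)\int_0^u\zeta)$, assumption (A2) lets us write it as

$$\text{const}+\int\rho\,d\eta+\int\rho(u)\zeta(u)\chi(u)\,du.$$

Here the finite signed measure $\eta$ and the integrable function $\chi$ do not depend on $\zeta$. Along a convergent sequence, $\rho$ converges pointwise and boundedly, so both integrals converge. By monotone convergence, $Pg$ is normal for every Borel $g\ge0$.

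By (F2), the recursion (3) is well defined, and $V_n^\lambda$ is the optimum cost of $n$ sojourns. Under continuous transmission, the remaining length of a mismatch is dominated by an $\mathrm{Exp}(\mu_0)$ variable. Each sojourn then takes at most one sample and opens at most one mismatch. Hence

$$V_n^\lambda(y,j,\Delta,z)\le\Phi(\Delta)+n(\lambda+\Phi(0)). \tag{7}$$

**A fixed marginal.** Extend $(Y_n,H_n)$ to a two-sided stationary sequence. Let $\delta_n(i)$ be the time elapsed at $t_n$ since the source last had the value $i$. It is finite by (A1). We have $\delta_{n+1}(i)=0$ if $i\in\{\ell(Y_n),\ell(Y_{n+1})\}$, and $\delta_{n+1}(i)=\delta_n(i)+H_n$ otherwise. So $\omega_n=(Y_n,\delta_n)$ is an uncontrolled stationary Markov chain on $\Omega=\mathcal Y\times[0,\infty)^N$. Denote its marginal law by $\mathsf P$.

The transition rules preserve the identity $\Delta_n=\delta_n(j_n)$, which holds at time zero. We may therefore lift the state to $(\omega,j,z)$ by putting $x=(y,j,\delta(j),z)$. Then every controlled quantity lies in the compact space $\mathcal K=\mathcal N\times\{0,1\}\times\mathcal Z$. The continuity of $P$ holds on the lifted space by the same formula.

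Let $\mathcal I$ be the set of probability measures $\gamma$ on $\Omega\times\mathcal K$ with first marginal $\mathsf P$ such that $\gamma(Pg)=\gamma(g)$ for every bounded Borel $g(\omega,j,z)$. This set is convex and is closed under the convergence in (F1).

For each $K$, run any control rule for $K$ steps from an initial law with first marginal $\mathsf P$. Let $\gamma_K$ be the average of the $K$ state–action laws. Its first marginal is $\mathsf P$, and $|\gamma_K(Pg)-\gamma_K(g)|\le2\|g\|_\infty/K$. Consequently,

$$\text{every subsequence of }(\gamma_K)\text{ has a further subsequence converging to a point of }\mathcal I. \tag{8}$$

**Proof of Lemma 1:**

*Step 1: from policies to measures.* Apply (8) to a policy $\phi$, and let $\gamma$ be a limit. Let $A_n$ be the age cost of sojourn $n$. By the reverse Fatou lemma and the almost sure limit $t_n/n\to\bar H$,

$$\gamma(a^m)\le\limsup_K\mathbb E\Big[\frac1K\sum_{n<K}(A_n\wedge m)\Big]\le\bar HJ^\phi.$$

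Letting $m\to\infty$ gives $\gamma(a)\le\bar HJ^\phi$. In the same way, $\gamma(c)\le\bar HR^\phi$.

*Step 2: from measures to policies.* Let $\gamma\in\mathcal I$ have $\gamma(a),\gamma(c)<\infty$. Write the law of $(x,\zeta)$ under $\gamma$ as $\bar\gamma(dx)\pi(d\zeta\mid x)$. The transition of $x$ depends only on $(x,\zeta)$, so $\bar\gamma$ is invariant under $\pi$.

The sensor draws a virtual initial state from $\bar\gamma$ conditioned on $Y_0$, and runs a virtual system under $\pi$ with the real driving process. This system is stationary, and almost surely it uses only schedules when out of sync.

During start-up, the real sensor transmits whenever it is out of sync. It thus sees the delivery opportunities while out of sync, and it generates them privately while in sync. It feeds these opportunities to the virtual system. The real system is in sync after each of them.

At the first opportunity at which the virtual system is busy or in sync, both systems are left in sync. From then on the real system copies the virtual one. Until then the virtual estimate keeps its initial value, and by (A1) the source spends infinite time at that value. The start-up period is therefore almost surely finite, and so is its cost. Birkhoff's theorem for the virtual system gives $\bar HJ=\gamma(a)$ and $\bar HR=\gamma(c)$.

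*Step 3: existence.* Consider the policy that transmits whenever the AoII is at least $\theta>0$. Its AoII is at most $\theta$ plus the time since the last opportunity, or since time zero. The opportunities contain a Poisson process of rate $\mu_0$, so $J\le\mu_0\Phi(\theta)<\infty$.

This policy takes at most one sample in sojourn $n$, and none unless $\max_i\delta_n(i)+H_n>\theta$. By the ergodic theorem, its rate tends to zero as $\theta\to\infty$. By Step 1,

$$v(\beta)=\inf\{\gamma(a):\gamma\in\mathcal I,\ \gamma(c)\le\beta\}$$

is finite for every $\beta>0$, and by (F1) the infimum is attained. Fix $\beta=\bar Hb$ and a minimizer $\gamma^*$. By Steps 1 and 2, the policy built from $\gamma^*$ is optimum for (1). This proves the first assertion.

*Step 4: vanishing gaps.* The function $v$ is convex and nonincreasing on $(0,\infty)$, so it has a subgradient $-\lambda^*\le0$ at $\beta$. Let $\lambda=\lambda^*+\epsilon$ with $\epsilon>0$. For every $\gamma\in\mathcal I$,

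$$\gamma(a+\lambda c)\ \ge\ v(\beta)+\lambda^*\beta\ \ge\ \gamma^*(a+\lambda c)-\epsilon\beta. \tag{9}$$

The first inequality follows from the subgradient inequality if $\gamma(c)<\infty$, and is trivial otherwise.

Invariance gives $\gamma^*(PV_n^\lambda)=\gamma^*(V_n^\lambda)$. By induction in (3), $\gamma^*(V^\lambda_n)\le n\gamma^*(a+\lambda c)<\infty$. We may therefore telescope:

$$\frac1K\sum_{n<K}\gamma^*(G_n^\lambda)=\gamma^*(a+\lambda c)-\frac1K\gamma^*(V_K^\lambda). \tag{10}$$

Here $\gamma^*(V_K^\lambda)/K=\gamma_K(a+\lambda c)$, where $\gamma_K$ belongs to the optimum $K$-step rule started from the state marginal of $\gamma^*$. By (8), (F1) and (9), the upper limit of (10) is at most $\epsilon\beta$.

Take $\lambda_k=\lambda^*+2^{-k}$, and choose $n_k$ with $\gamma^*(G_{n_k}^{\lambda_k})\le2^{1-k}\beta$. Then $\sum_kG^{\lambda_k}_{n_k}$ is integrable, so its terms tend to zero $\gamma^*$-almost surely. Also $c<\infty$ almost surely. The second assertion follows by stationarity. ∎

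## Appendix B: Ordering of the Optimum Schedules

Fix $\lambda>0$ and write $V=V_n^\lambda$. Call $V$ *regular* if, for all $(y,j)$, the functions

$$V(y,j,\Delta,1)\qquad\text{and}\qquad V(y,j,\Delta,0)-V(y,j,\Delta,1)$$

are nonnegative and nondecreasing in $\Delta$. The function $V_0^\lambda=0$ is regular. We assume that $V$ is regular, and we will deduce that $V^\lambda_{n+1}$ is regular too.

Fix $y$ and $j\ne\ell(y)$, and abbreviate $f_{yj},\mu(y),\bar F_y,h_y$ to $f,\mu,\bar F,h$. Let $x^z_{\Delta,u,y'}$ be the next state when a sojourn with initial age $\Delta$ ends at time $u$ in $y'$, with no delivery and with channel state $z$. Define signed measures on $(0,\infty)$ by

$$m^z_\Delta(du)=f(\Delta+u)\bar F(u)\,du+\int_{y'}Q(y;du,dy')\big[V(x^z_{\Delta,u,y'})-V(y',\ell(y),0,0)\big]. \tag{11}$$

By (7), they are finite on bounded sets and have finite negative parts. They vanish on $(h,\infty)$. The difference $m^0_\Delta-m^1_\Delta$ is nonnegative, and it has a density by (A2). For $\Delta<\Delta'$, regularity gives

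$$m^0_{\Delta'}-m^0_\Delta\ \ge\ m^1_{\Delta'}-m^1_\Delta\ \ge\ \big(f(\Delta'+u)-f(\Delta+u)\big)\bar F(u)\,du. \tag{12}$$

For a schedule $\zeta$ and $s<h$, let $\rho_s(u)=\exp(-\mu\int_s^u\zeta)$ and

$$L_s(\Delta,z;\zeta)=\int_{(s,\infty)}\rho_s\,\big[\zeta\,dm^1_\Delta+(1-\zeta)\,dm^0_\Delta\big]+\lambda\sum_u\rho_s(u)\bar F(u).$$

The sum runs over the upward switches $u\in[s,h)$ of $\zeta$, with $\zeta(s^-)$ read as $z$. Let $W_s(\Delta,z)$ be the infimum of $L_s(\Delta,z;\zeta)$ over schedules. It is finite, as (7) and the choice $\zeta\equiv1$ show. It is nondecreasing in $\Delta$ by (12). We set $L_h=W_h=0$, also when $h=\infty$.

Let $\kappa=\mathbb E[V(Y',\ell(y),0,0)]$. The transition rules give $a+\lambda c+PV=\kappa+L_0$ for every schedule. Actions that are not schedules have infinite cost, so

$$V^\lambda_{n+1}(y,j,\Delta,z)=\kappa+W_0(\Delta,z),\qquad G_n^\lambda=L_0-W_0. \tag{13}$$

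The argument $z$ affects only the charge for a sample at time $s$. Therefore

$$L_s(\Delta,0;\zeta)=L_s(\Delta,1;\zeta)+\lambda\bar F(s)\zeta(s),\qquad 0\le W_s(\Delta,0)-W_s(\Delta,1)\le\lambda\bar F(s). \tag{14}$$

The part of $L_0$ that depends on $\zeta$ from time $s$ onwards is $\rho_0(s)L_s(\Delta,\zeta(s^-);\zeta)$. Optimizing this part alone, and using $\rho_0(s)\ge e^{-\mu s}$, gives

$$L_s(\Delta,\zeta(s^-);\zeta)-W_s(\Delta,\zeta(s^-))\le e^{\mu s}G_n^\lambda(y,j,\Delta,z,\zeta). \tag{15}$$

The next lemma says that a busy interval is worth more to the system with the larger age.

**Lemma 4 (exchange inequality).** *Let $\Delta<\Delta'$ and $s<h$, and let $\zeta,\zeta'$ be schedules. Let $r\in[s,h]$ be maximal such that $\zeta=1$ and $\zeta'=0$ on $[s,r)$. Then*

$$L_s(\Delta,1;\zeta)+L_s(\Delta',0;\zeta')\ge W_s(\Delta,0)+W_s(\Delta',1)+\Psi, \tag{16}$$

*where*

$$\Psi=\int_s^r\big(1-e^{-\mu(u-s)}\big)\big(f(\Delta'+u)-f(\Delta+u)\big)\bar F(u)\,du.$$

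**Proof:** We may assume that the left side of (16) is finite. Put $p(u)=e^{-\mu(u-s)}$. With all integrals taken over $(s,r]$, the left side equals

$$\int p\,dm^1_\Delta+p(r)L_r(\Delta,1;\zeta)+\int dm^0_{\Delta'}+L_r(\Delta',0;\zeta'). \tag{17}$$

Now exchange the two channel states on $[s,r)$, and optimize from $r$ onwards. This shows that $W_s(\Delta,0)+W_s(\Delta',1)$ is at most

$$\int dm^0_\Delta+W_r(\Delta,0)+\int p\,dm^1_{\Delta'}+p(r)W_r(\Delta',1). \tag{18}$$

All four integrals are finite, because each measure is at most $m^0_{\Delta'}$ and has a finite negative part.

Subtract (18) from (17). By (12), the integrals contribute

$$\int d(m^0_{\Delta'}-m^0_\Delta)-\int p\,d(m^1_{\Delta'}-m^1_\Delta)\ \ge\ \int(1-p)\,d(m^1_{\Delta'}-m^1_\Delta)\ \ge\ \Psi.$$

The remaining terms vanish if $r=h$. Otherwise they equal

$$p(r)\big[L_r(\Delta,1;\zeta)+L_r(\Delta',0;\zeta')-W_r(\Delta,0)-W_r(\Delta',1)\big]+(1-p(r))\big[L_r(\Delta',0;\zeta')-W_r(\Delta,0)\big].$$

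The second bracket is nonnegative because $W_r$ is nondecreasing in the age. For the first, maximality of $r$ gives $\zeta(r)\le\zeta'(r)$. Hence (14) yields

$$L_r(\Delta,1;\zeta)+L_r(\Delta',0;\zeta')\ \ge\ L_r(\Delta,0;\zeta)+L_r(\Delta',1;\zeta')\ \ge\ W_r(\Delta,0)+W_r(\Delta',1).$$

So the first bracket is nonnegative too. ∎

Take $s=0$ in (16), drop $\Psi\ge0$, and minimize over both schedules. This shows that $W_0(\Delta,0)-W_0(\Delta,1)$ is nondecreasing in $\Delta$. Together with (13), (14) and the monotonicity of $W_0$, it gives the regularity of $V^\lambda_{n+1}$ at out-of-sync states. At in-sync states the value does not depend on $(\Delta,z)$. By induction, every $V_n^\lambda$ is regular, and (11)–(16) apply for all $n$ and all $\lambda>0$.

**Proof of Lemma 2:** Put $w=\zeta(s^-)$ and $w'=\zeta'(s^-)$. Suppose that $w\le w'$ but $\zeta(s)=1$ and $\zeta'(s)=0$. Then $r>s$ in Lemma 4. Since $f$ is strictly increasing, $\Psi>0$. Moreover, $\Psi$ depends on neither $n$ nor $\lambda$.

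Let $d(\Delta)=W_s(\Delta,0)-W_s(\Delta,1)$, which lies in $[0,\lambda\bar F(s)]$. By (14) and (16),

$$\begin{aligned}&L_s(\Delta,w;\zeta)-W_s(\Delta,w)+L_s(\Delta',w';\zeta')-W_s(\Delta',w')\\&\qquad\ge\Psi+(1-w)\lambda\bar F(s)+w\,d(\Delta)-(1-w')\,d(\Delta')\ \ge\ \Psi.\end{aligned}$$

By (15), for all $n$ and $\lambda>0$,

$$G_n^\lambda(y,j,\Delta,z,\zeta)+G_n^\lambda(y,j,\Delta',z',\zeta')\ge e^{-\mu s}\Psi>0.$$

This contradicts the definition (4) of $\Gamma$. ∎

## Appendix C: Exponential Holding Times

**Proof of Lemma 3:** Let $\sigma$ be the rate at which $Y$ leaves $y$, so that $\bar F(u)=e^{-\sigma u}$ and $h=\infty$.

(a) From (11),

$$L_s(\Delta,z;\zeta)=e^{-\sigma s}L_0(\Delta+s,z;\zeta(s+\cdot)),$$

and the same relation holds for $W$. By (15), the gap $G_n^\lambda$ of the shifted point is at most $e^{(\mu+\sigma)s}$ times that of the original point. The same bound holds for $c$. Hence the shifted point belongs to $\Gamma$.

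(b) Let $\bar\lambda=\sup_k\lambda_k$. We first show that there is a constant $B$ such that

$$V_n^\lambda(y',i,0,0)\le V_n^\lambda(y',j,\Delta,z)+B \tag{19}$$

for all $n$, all $\lambda\le\bar\lambda$ and all arguments. Start the real system at $(y',i,0,0)$, and let a virtual system follow the optimum $n$-step rule from $(y',j,\Delta,z)$. Couple them by the start-up procedure in Step 2 of Appendix A.

The two systems merge no later than the first opportunity at which $X=j$. Since $Y$ is finite and irreducible, the number of sojourns until then has a uniformly bounded mean. Each of these sojourns takes at most one real sample and opens at most one mismatch, whose conditional mean cost is at most $\Phi(0)$. After merging, the costs agree. This proves (19).

By (11) and (19), we have $m^0_\Delta\ge m^1_\Delta\ge(f(\Delta)-\sigma B)e^{-\sigma u}du$. Comparing the schedules $\zeta\equiv0$ and $\zeta\equiv1$ gives

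$$G_n^\lambda(y,j,\Delta,z,0)\ge\int(1-e^{-\mu u})\,m^1_\Delta(du)-\lambda\ge\frac{\mu\,(f(\Delta)-\sigma B)}{\sigma(\sigma+\mu)}-\bar\lambda.$$

Since $f$ is unbounded, the right side is at least 1 for large $\Delta$, uniformly in $n$ and $\lambda\le\bar\lambda$. Thus $\Gamma$ does not contain the zero schedule at large ages. By (a), it contains no schedule that is eventually zero.

Finally, under $\gamma^*$ we have $\Delta=\delta(j)$, where $\delta$ has the law of $\delta_0$. Each positive $\delta_0(i)$ equals one of the countably many sums $H_{-1}+\dots+H_{-m}$, and each of these sums has a density. So $\Delta$ has no atoms on $(0,\infty)$. ∎
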